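# Tuning Structured Sparse Regression Takes Nearly as Many Matrix–Vector Products as Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of choosing regularization parameters by validation in least-squares regression with an $\ell_1$ penalty and a structured penalty. The smoothing proximal gradient method fits one such model to accuracy $\epsilon$ with $O(1/\epsilon)$ matrix–vector products, and it is tuned by warm restarts over a grid. We show that, in the worst case and in dimension polynomial in $1/\epsilon$, no randomized algorithm improves on a grid of cold starts by more than a polylogarithmic factor. For the penalty $\|C\beta\|_1$ with a general matrix $C$ and unit norm bounds, tuning one parameter takes $\widetilde\Theta(\epsilon^{-3/2})$ products and tuning two takes $\widetilde\Theta(\epsilon^{-2})$. If only products with the design are counted, the cost is $\widetilde\Theta(\epsilon^{-1})$ for the lasso and $\widetilde\Theta(\epsilon^{-3/2})$ for the two-parameter group and graph-guided fused lasso. The lower bounds hold even for a single bit of output: whether one given coefficient is large for some parameter value or small for all of them.

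## 1 Introduction

Structured-sparsity-inducing penalties bring prior knowledge about groups or graphs of variables into high-dimensional regression. Chen, Lin, Kim, Carbonell and Xing [4] gave one algorithm for a broad class of them. Their smoothing proximal gradient method smooths the structured penalty, keeps the $\ell_1$ penalty exact, and reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations.

This guarantee concerns fixed values of two regularization parameters, which in practice must be chosen. The first advantage listed in [4] includes warm restarts along the regularization path, and the experiments there tie the two parameters together and select their value on validation data. A grid that covers $d$ parameters to accuracy $\epsilon$ has about $\epsilon^{-d/2}$ points. How much of the work at these points can be shared or skipped?

There are reasons to expect large savings. Neighboring problems are similar, and for ridge regression one Krylov space serves every parameter value [8]. Moreover, tuning needs only one number from each model, its validation error. Showing that many coefficient vectors are hard to compute would therefore not settle the question.

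In this paper, we show that the worst-case savings are at most polylogarithmic. Table 1 gives the rates when the norm bounds of Section 2 equal one. Theorem 2 gives the dependence on those bounds under condition (9). The main features of the result are as follows.

(a) It applies to all adaptive randomized algorithms that access the relevant matrix through products with vectors.

(b) It holds for one validation sample, and for a yes-or-no question about one coefficient.

(c) It covers one or two parameters, and treats the design and the penalty matrix separately.

(d) It is matched, up to polylogarithmic factors, by independent runs of a variant of the method of [4].

Table 1: Worst-case number of products. The last two columns are proved here, up to polylogarithmic factors.

| Products counted | One fit | Tuning, $d=1$ | Tuning, $d=2$ |
|---|---|---|---|
| With $X$, penalty given explicitly | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-3/2}$ |
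| With a general penalty matrix $C$ | $\epsilon^{-1}$ | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ |

## 2 Preliminary

Unmarked norms are Euclidean or spectral. Let $g(\beta)=\frac12\|y-X\beta\|^2$ and $\Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta$, where $\mathcal Q$ is a product of unit Euclidean balls. Put $D=\max_{\alpha\in\mathcal Q}\frac12\|\alpha\|^2$. This form includes three penalties treated in [4].

**Group Lasso Penalty:** a weighted sum of the Euclidean norms of groups of coefficients. Here $2D$ is the number of groups.

**Graph-guided Fusion Penalty:** a weighted sum of $|\beta_j-\beta_{j'}|$ over the edges of a graph. Here $2D$ is the number of edges.

**General Linear Penalty:** $\|C\beta\|_1$ for an arbitrary $C$ [4, Remark 1]. Here $2D$ is the number of rows.

For $d\in\{1,2\}$ and $\lambda>0$, consider the family
$$f_\theta(\beta)=g(\beta)+\theta_1\Omega(\beta)+\theta_d\lambda\|\beta\|_1,\qquad \theta\in[1,2]^d. \tag{1}$$
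The parameters are tied when $d=1$. The *gap* of a point is its objective value minus the minimum, and an *$\epsilon$-solution* is a point of gap at most $\epsilon$. An instance is *admissible* if
$$\|y\|\le Y,\qquad \|X\|^2\le L,\qquad \sqrt{2D}\,\|C\|\le G,$$
and every $f_\theta$ has a minimizer of norm at most $R$. By [4, Theorem 2], one $\epsilon$-solution costs $O(\sqrt{LR^2/\epsilon}+GR/\epsilon)$ iterations.

An algorithm may multiply $X$, $X^T$, $C$ or $C^T$ by adaptively chosen vectors. All other data are known, and all other computation is free and exact. The algorithm must succeed with probability $2/3$, and its cost is its maximum number of products.

**Tuning.** Given validation data, let $\mathrm{err}(\beta)=\|y_{\rm val}-X_{\rm val}\beta\|^2$. The task is to return one vector $\hat\beta$ that is an $\epsilon$-solution for some $\theta$ and satisfies
$$\mathrm{err}(\hat\beta)\le \inf_\theta\ \sup\{\mathrm{err}(\beta):\beta\text{ is an }\epsilon\text{-solution of }f_\theta\}+\text{tolerance}.$$
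Thus the algorithm only has to compete with the worst $\epsilon$-solution at the best parameter.

**Entry test.** Given a margin $c_0\in(0,1/3)$, the task is to distinguish two cases.

- *Yes:* for some $\theta$, every $\epsilon$-solution has $2c_0R\le\beta_1\le R$.
- *No:* for every $\theta$, every $\epsilon$-solution has $|\beta_1|\le c_0R$.

Tuning with the single sample $\mathrm{err}(\beta)=(R-\beta_1)^2$ and tolerance $c_0R^2$ solves the entry test. Indeed, $(1-2c_0)^2+c_0<(1-c_0)^2$, so the answer is yes exactly when $\hat\beta_1>c_0R$.

## 3 Lower Bound for Tuning

We first consider $K$ linear systems with a common matrix of condition number $O(T)$. We show that $\Omega(KT)$ products are needed to detect whether any one solution has a certain property. We then build a regression problem in which $\theta$ selects a system and the $\ell_1$ penalty tests that property.

### 3.1 Reformulation as a Detection Problem

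Let $K\ge1$ and $T\ge2$ be integers. Take powers of two $n\ge(4KT)^7$ and $p\in[2KT,4KT]$, and put $m=n/p$. View $\mathbb R^n=\mathbb R^p\otimes\mathbb R^m$ as having levels $0,\dots,p-1$. Let $S_0$ move each level to the next and annihilate the last.

Put $\rho=1-1/T$, $\varrho=(1,\rho,\dots,\rho^{p-1})^T$ and $\nu=\|\varrho\|$, so that $\nu^2\ge T/3$. For an orthogonal matrix $U$ and $1\le k\le K$, define
$$S=US_0U^T,\qquad b_k=U(e_0\otimes e_k),\qquad \xi_k=\nu^{-1}(I-\rho S)^{-1}b_k=\nu^{-1}U(\varrho\otimes e_k).$$
The $\xi_k$ are orthonormal. An algorithm receives the $b_k$, and a *query* $w$ returns $Sw$ and $S^Tw$.

Let $s=10\sqrt{\ln n}$. Let $\phi(t)=\frac2\pi\arcsin(\sin t)$ for $|t|\le\pi\lceil s\rceil$, and $\phi(t)=0$ otherwise. Let $H_0$ be an orthogonal Hadamard matrix of order $n/2$. Applying $\phi$ entrywise, define
$$H=\begin{pmatrix}0&H_0\\H_0^T&0\end{pmatrix},\qquad \Phi(x)=\frac{\phi(s\sqrt n\,x)}{\sqrt n},\qquad \Psi(x)=\Phi(x)^TH\,\Phi(x).$$
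Then $\|\Phi\|\le1$, $|\Psi|\le1$, and $\Psi$ is $2s$-Lipschitz.

**Theorem 1.** *There are absolute constants $\kappa,c_1,T_0>0$ such that, for $T\ge T_0$, distinguishing the following cases with probability $2/3$ requires at least $c_1KT$ queries.*

- *Yes: $\Psi(\xi_k)\ge\kappa$ for some $k$.*
- *No: $|\Psi(x)|\le(\kappa/100)^2$ for all $x\in\mathrm{span}(\xi_1,\dots,\xi_K)$ with $\|x\|\le s$.*

### 3.2 Hardness of Detection

In this subsection $o(1)$ refers to $n\to\infty$, uniformly in the other parameters, and $n_0=n^{1/7}$. We write $P_W$ for the orthogonal projection onto $W$.

Suppose $U$ is Haar distributed and the algorithm makes $q\le KT$ queries. Let $W$ be the span of the $b_k$, the queries and the answers, so that $\dim W\le K+3q\le n_0$. Let the history $\mathcal H$ consist of the algorithm's coins, its transcript, and the restriction of $U^T$ to $W$.

**Proposition 1.** *The history determines $P_W\xi_k$ and $\mathrm{dist}(\xi_k,W)$. Given the history, the remaining component of $\xi_k$ is uniform on the sphere of that radius in $W^\perp$. With probability $1-o(1)$, at most $5(K+q)/T$ indices $k$ have $\mathrm{dist}(\xi_k,W)<1/2$.*

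*Proof.* At a query $w$, first reveal $U^Tw$, and then reveal the images under $U$ of $S_0U^Tw$ and $S_0^TU^Tw$. Each step reveals $U$ or $U^T$ on a vector that is already determined. By invariance of Haar measure, $U$ remains uniform among the orthogonal maps consistent with what has been revealed. This proves the first two assertions.

Let $\widetilde W_i$ be the image under $U^T$ of the span after $i$ queries. At the next query, the component of $U^Tw$ orthogonal to $\widetilde W_i$ has a uniform direction, if it is nonzero. Multiply this direction by an independent chi variable with $n-\dim\widetilde W_i$ degrees of freedom, and add an independent standard Gaussian vector in $\widetilde W_i$. The result is a vector $g_{i+1}\sim N(0,I_n)$, independent of the past, with
$$U^Tw\in\widetilde W_i+\mathrm{span}(g_{i+1}).$$
If the component is zero, draw $g_{i+1}$ afresh.

Let $\mathcal Z\subset\mathbb R^m$ be spanned by all levels of $g_1,\dots,g_q$, and let $\mathcal F=\mathrm{span}(e_1,\dots,e_K)$. The subspace $\mathcal Z$ is uniformly distributed, so $\mathbb E\|P_{\mathcal F}P_{\mathcal Z}\|_F^2=Kpq/m=o(1)$. Hence $\|P_{\mathcal F}P_{\mathcal Z}\|\le1/2$ with probability $1-o(1)$.

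We claim that there are subspaces $V_i\subset\mathbb R^p\otimes\mathcal F$, supported on levels $0,\dots,i$, such that
$$\dim V_i\le K+i,\qquad S_0^TV_i\subset V_i,\qquad \widetilde W_i\subset V_i+\mathbb R^p\otimes\mathcal Z.$$
Take $V_0=e_0\otimes\mathcal F$. At the next query, write $U^Tw=v+z$ with $v\in V_i$ and $z\in\mathbb R^p\otimes\mathcal Z$, and put $V_{i+1}=V_i+\mathrm{span}(S_0v)$. Since $v$ vanishes on the last level, $S_0^TS_0v=v$. The claim follows.

Let $V=V_q$. Comparing entries shows that the $p\times p$ matrix $(\rho^{|t-t'|})$ equals $\varrho\varrho^T$ plus $(1-\rho^2)$ times the sum of the outer products of the forward shifts of $\varrho$. Therefore
$$\varrho\varrho^T\otimes I\preceq I+\sum_{j\ge1}\rho^j\big(S_0^j+(S_0^T)^j\big).$$
The restriction of $S_0^T$ to its invariant subspace $V$ is nilpotent, so $\mathrm{tr}(P_V(S_0^T)^j)=0$ for $j\ge1$. Taking traces against $P_V$ gives
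$$\sum_k\|P_VU^T\xi_k\|^2\le\frac{\dim V}{\nu^2}\le\frac{3(K+q)}T.$$
When $\|P_{\mathcal F}P_{\mathcal Z}\|\le1/2$, we have $\mathrm{dist}(\xi_k,W)^2\ge\frac34(1-\|P_VU^T\xi_k\|^2)$. An index with distance below $1/2$ therefore contributes more than $2/3$ to the sum. ∎

Distance from $W$ does not by itself hide the value of $\Psi$. For that we need a suitable planted distribution. Let $\zeta\sim N(0,I+H)$, and for a unit vector $\xi$ define
$$\mathcal L(\xi)=\mathbb E_\zeta\prod_{i=1}^n\Big(1+\tfrac1{20}\sin(\zeta_i)\sin(s\sqrt n\,\xi_i)\Big). \tag{2}$$

**Proposition 2.** *$\mathcal L$ is a probability density with respect to the uniform measure on the sphere. There is an absolute $\kappa\in(0,1)$ such that, for large $n$, $\Psi\ge\kappa$ with probability at least $\kappa$ under this density. For Haar $U$, the No case of Theorem 1 holds with probability $1-o(1)$.*

*Proof.* For fixed $\zeta$ and fixed $|\xi_1|,\dots,|\xi_n|$, the product in (2) averages to one over the signs of $\xi$. Thus it defines a joint law of $(\zeta,\xi)$ in which $\zeta$ and the absolute values keep their original, independent laws. Given these, the signs are independent.

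Put $w_i=\phi(s\sqrt n\xi_i)\sin(s\sqrt n\xi_i)\ge0$, which depends only on $|\xi_i|$. The conditional mean of $\phi(s\sqrt n\xi_i)$ is $w_i\sin(\zeta_i)/20$. For $i\ne j$ we have $\mathbb E\sin\zeta_i\sin\zeta_j=e^{-1}\sinh H_{ij}$. Since $H$ has zero diagonal and $\|H\|_F^2=n$,
$$\mathbb E\Psi=\frac{\mathbb E w_1w_2}{400\,e\,n}\sum_{i,j}H_{ij}\sinh H_{ij}\ge\frac{\mathbb Ew_1w_2}{400\,e}.$$
On $[-s,s]$, the function $\phi(t)\sin t$ is $\pi$-periodic and exceeds $1/3$ on at least half of each period. Under the uniform measure, the density of $\sqrt n(\xi_1,\xi_2)$ is bounded below on $[-1,1]^2$ by an absolute constant. Hence $\mathbb E\Psi\ge2\kappa$ for an absolute $\kappa>0$. The second assertion follows because $\Psi\le1$.

On every sphere centered at zero, $\Psi$ has uniform mean zero, because negating the first half of the coordinates negates $\Psi$. Put $\delta=(\kappa/100)^2$. For fixed $x$ with $\|x\|\le s$, concentration on the sphere [10] gives
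$$\Pr(|\Psi(Ux)|>\delta/2)\le2\exp(-\Omega(n/s^4)).$$
Take a union bound over a $\delta/(4s)$-net of the radius-$s$ ball in $\mathrm{span}_k(\varrho\otimes e_k)$. Such a net has $\exp(O(K\ln s))$ points, and $K\le n_0$. ∎

The next proposition is the main step. It shows that the planting is invisible as long as a constant part of the vector is unexplored.

**Proposition 3.** *Let $W$ be any subspace with $\dim W\le n_0$. Let $\xi=\xi^\circ+\sigma\omega$ be a unit vector, where $\xi^\circ\in W$ and $\sigma\ge1/2$ are fixed and $\omega$ is uniform on the unit sphere of $W^\perp$. Then $\mathbb E\mathcal L(\xi)=1+o(1)$, uniformly in $W$, $\xi^\circ$ and $\sigma$.*

*Proof.* For $a\in\{0,\pm1\}^n$, let $|a|$ be its support size, and put $m_a=\mathbb E\prod_{i:a_i\ne0}\sin\zeta_i$. Expanding (2) in exponentials gives
$$|\mathbb E\mathcal L(\xi)-1|\le\sum_{a\ne0}40^{-|a|}\,|m_a|\,\big|\mathbb Ee^{\mathrm i\sigma s\sqrt n\langle a,\omega\rangle}\big|. \tag{3}$$

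*The spherical factor.* A coordinate $\omega_1$ of $\omega$ in an orthonormal basis of $W^\perp$ has density proportional to $(1-t^2)^\upsilon$, where $\upsilon\in[n/3,n/2]$ for large $n$. The normalizing integral is at least $\frac43\upsilon^{-1/2}$.

For $u\ge0$, put $u'=\min(u,3\upsilon/2)$ and $h=u'/(6\upsilon)$. Move the integral of $e^{\mathrm iuz}(1-z^2)^\upsilon$ from $[-1,1]$ to the contour $z=t+\mathrm ih(1-t^2)$. On this contour, $|dz|\le2\,dt$ and $|1-z^2|\le(1-t^2)(1+3h^2)$. Since $u'h\le\upsilon/2$, the integrand has modulus at most $e^{-u'^2/(12\upsilon)}e^{-\upsilon t^2/2}$. Thus
$$|\mathbb Ee^{\mathrm iu\omega_1}|\le4e^{-u^2/(6n)}+4e^{-n/16}. \tag{4}$$

Apply (4) with $u=\sigma s\sqrt n\,\mathrm{dist}(a,W)$. The second term contributes at most $4(1.05)^ne^{-n/16}=o(1)$ to (3). It remains to prove
$$\sum_{a\neq0}40^{-|a|}\,|m_a|\,n^{-4\,\mathrm{dist}(a,W)^2}=o(1). \tag{5}$$
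We split this sum at $r_0=n_0\ln n$.

*Small supports.* Let $|a|=r\le r_0$. Let $\chi$ be a uniform sign vector on the support of $a$, and put $Q=\frac12\chi^TH\chi$. The Gaussian characteristic function gives
$$|m_a|=e^{-r/2}\Big|\mathbb E\Big[e^{-Q}\prod_i\chi_i\Big]\Big|.$$
Powers $Q^j$ with $j<r/2$ are orthogonal to $\prod_i\chi_i$. Also $|Q|\le r/2$ and $|Q|\le\frac12r^2\sqrt{2/n}$. The Taylor remainder of order $j=\lceil r/2\rceil$ is at most $e^{|Q|}|Q|^j/j!$, so
$$|m_a|\le(4r/\sqrt n)^{r/2}.$$

Call a coordinate $i$ *light* if $\|P_We_i\|^2\le1/(4r)$. At most $4rn_0$ coordinates are not light. Let $a'$ be the restriction of $a$ to the light coordinates, and let $l=|a'|$. Then
$$\sqrt l\,\mathrm{dist}(a,W)\ge\langle(I-P_W)a,a'\rangle\ge l-\sqrt r\cdot\frac l{2\sqrt r}=\frac l2.$$
Hence $n^{-4\,\mathrm{dist}(a,W)^2}\le n^{-l}$. Giving light coordinates weight $1/n$ and the others weight one, we obtain
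$$\sum_{|a|=r}n^{-l}\le\frac{2^r(4rn_0+1)^r}{r!}\le(40n_0)^r.$$
Small supports therefore contribute at most $\sum_{r\ge1}(4n_0^2r_0/\sqrt n)^{r/2}$ to (5). This is $o(1)$, since $n_0^2r_0=n^{3/7}\ln n$.

*Large supports.* Take a $(4\ln n)^{-1/2}$-net of the radius-$\sqrt n$ ball of $W$ with at most $n^{n_0}$ points. If $w$ is the net point nearest to $P_Wa$, then $n^{-4\,\mathrm{dist}(a,W)^2}\le e\,n^{-4\|a-w\|^2}$. For each $w$, at most one integer lies at distance less than $1/2$ from $w_i$, so
$$\sum_an^{-4\|a-w\|^2}\le(1+2/n)^n\le e^2.$$
Using $|m_a|\le1$, large supports contribute at most $40^{-r_0}e^3n^{n_0}=o(1)$. ∎

*Proof of Theorem 1.* A constant number of repetitions reduces the error probability to $\kappa/10$. Suppose the resulting algorithm makes $q\le\kappa KT/100$ queries.

Let $\Pr_0$ be Haar measure, and let $\Pr_1$ have density $K^{-1}\sum_k\mathcal L(\xi_k)$ with respect to it. By Proposition 2, the algorithm answers no with probability at least $1-\kappa/10-o(1)$ under $\Pr_0$, and at most $1-0.9\kappa$ under $\Pr_1$. Its answer is determined by $\mathcal H$. Propositions 1 and 3, together with $\mathcal L\ge0$, give
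$$\Pr\nolimits_1(\text{no})=\mathbb E_0\Big[\mathbf 1_{\text{no}}\,\frac1K\sum_k\mathbb E_0\big(\mathcal L(\xi_k)\mid\mathcal H\big)\Big]\ge\Pr\nolimits_0(\text{no})-\frac5T-\frac\kappa{20}-o(1).$$
Since $n\ge T^7$, this is a contradiction for large $T$. ∎

### 3.3 Encoding Detection by Penalized Regression

We use the following consequence of the optimality conditions. Suppose $w^*$ minimizes $\frac12\|Bw-b\|^2$ plus a weighted $\ell_1$ norm, with slack at least $\tau$ in the subgradient inequality at each zero coordinate. Expanding the quadratic at $w^*$ gives
$$\mathrm{gap}(w)\ge\tfrac12\|B(w-w^*)\|^2+\tau\sum_{i:w_i^*=0}|w_i|. \tag{6}$$

**Turning a parameter into an index.** For an integer $M\ge2$, vectors $u,v\in\mathbb R^M$ and $t\in[1,2]$, let
$$\mathcal S_t(u,v)=\frac M2\sum_j(3-u_j-v_j)^2+\frac12\Big(7M-\sum_ju_j\Big)^2+t\sum_j\Big[\big(\tfrac{9M-1}2+j\big)|u_j|+M|v_j|\Big].$$
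The numbers $t_i=(14M-6i)/(7M+i^2/M)$, $0\le i\le M$, decrease from 2 to 1 in steps of size $O(1/M)$. Define the linear map $\iota(v)_j=(v_{j+1}-v_j)/(3-t_j)$ for $1\le j<M$.

**Proposition 4.** *For every $t\in[1,2]$, a point of gap at most 1 has $\|(u,v)\|=O(\sqrt M)$ and $\|\iota(v)\|=O(1)$. If $t=t_i$ with $1\le i<M$, a point of gap at most $\delta\le1$ has $\|\iota(v)-e_i\|=O(\sqrt\delta)$.*

*Proof.* For $0\le i\le M$, let $w^i$ be the point with
$$(u_j,v_j)=\begin{cases}\big(3-t_i+t_i(i+\frac12-j)/M,\ 0\big)&j\le i,\\(0,\ 3-t_i)&j>i.\end{cases}$$
At this point,
$$7M-\sum_ju_j=t_i\big(\tfrac{7M}2+i\big),\qquad M(3-u_j-v_j)=t_i\big(M-(i+\tfrac12-j)_+\big).$$
These identities verify the optimality conditions for $\mathcal S_{t_i}$, with slack at least $1/2$ at each zero coordinate. By (6), a point of gap $\delta$ lies within $4\delta+\sqrt{2\delta/M}$ of $w^i$. This proves the second assertion.

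Between $w^i$ and $w^{i+1}$, two coordinates change by $O(1)$ and the others by $O(1/M)$. Their weighted $\ell_1$ norms thus differ by $O(M)$. The gap of $w^i$ at $t_{i+1}$ and the gap of $w^{i+1}$ at $t_i$ add up to this difference times $t_i-t_{i+1}$, so both are $O(1)$.

Now let $t=\alpha t_i+(1-\alpha)t_{i+1}$ with $\alpha\in[0,1]$, and let $w$ have gap at most 1 at $t$. Then $\mathcal S_t(w)\le\mathcal S_t(w^i)+1$. Since $\mathcal S_t$ is affine in $t$, the corresponding average of the gaps of $w$ at $t_i$ and $t_{i+1}$ is $O(1)$. Hence $w$ is within $O(1)$ of $w^i$ or $w^{i+1}$, which proves the first assertion. ∎

**Combining indices.** Put $K=(M-1)^d$ and index $z\in\mathbb R^K$ by $k=(i_1,\dots,i_d)$. For $d=1$, let $\pi_1z=z$. For $d=2$, let $\pi_1z$ and $\pi_2z$ be the row and column sums of $z$. Given inputs $\iota_1,\dots,\iota_d\in\mathbb R^{M-1}$, define
$$E_1(z)=\sum_{l=1}^d\Big(\tfrac12\|\pi_lz-\iota_l\|^2+\tfrac{\theta_d}4\|z\|_1\Big).$$

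**Proposition 5.** *If the inputs have norm $O(1)$, then $\min E_1=O(1)$, and points of gap at most 1 have $\|z\|_1=O(1)$. If $\|\iota_l-e_{i_l}\|=O(\sqrt\delta)$ for all $l$, with $\delta\le1$, then points of gap at most $\delta$ are within $O(\delta^{1/4})$ of $(1-\theta_d/4)e_k$.*

*Proof.* The first assertion follows by comparison with $z=0$. For exact inputs $\iota_l=e_{i_l}$, the stated point has residuals $(\theta_d/4)e_{i_l}$. It is therefore optimal, with slack at least $1/4$. Perturbing the inputs changes $E_1$ by $O(\sqrt\delta)$ wherever $E_1=O(1)$. So a point of gap at most $\delta$ has gap $O(\sqrt\delta)$ for the exact inputs, and (6) applies. ∎

**Testing the solution.** Let $\mathrm{soft}(t,\tau)=\mathrm{sign}(t)(|t|-\tau)_+$. A *layer* is an objective
$$\tfrac12\|w-\bar w\|^2+\theta_d\sum_i\tau_i|w_i|,\qquad\tau_i\ge0,$$
where $\bar w$ is an affine function of the preceding block of variables. Its minimizer is obtained by soft-thresholding $\bar w$, and a point of gap $\delta$ is within $\sqrt{2\delta}$ of it.

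We also need a standard sampling fact. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, let $Z\sim N(0,1)$, and let $\delta_0>0$ be a constant. There is an $m'\times n$ matrix $\Gamma$, with $m'=O(n)$ and $\|\Gamma\|\le3\sqrt{m'}$, such that
$$\sup_{\|w\|\le2}\Big|\frac1{m'}\sum_j\psi\big((\Gamma w)_j\big)-\mathbb E\psi(\|w\|Z)\Big|\le\delta_0. \tag{7}$$
Indeed, for Gaussian $\Gamma$, symmetrization and contraction [10] bound the expected supremum by $8\sqrt{n/m'}$.

**Proposition 6.** *There are three layers $E_3,E_4,E_5$, independent of $U$, whose affine maps have norms and offsets at most $s^{O(1)}$, with the following property. On input $x$, successive minimization produces the scalar $\theta_d\Sigma(x/\theta_d)$, where $\Sigma$ is $O(s)$-Lipschitz, $|\Sigma|\le1$, and*
$$\Psi(x)\ge\kappa\ \Rightarrow\ \Sigma(x)\ge\kappa/8,\qquad|\Psi(x)|\le(\kappa/100)^2\ \Rightarrow\ |\Sigma(x)|\le\kappa/50. \tag{8}$$

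*Proof.* Use (7) with $\psi(t)=\mathrm{soft}(1+t,1)$ and $\delta_0=\kappa/200$, and define
$$\Sigma(x)=\frac1{m'}\mathbf 1^T\Big[\psi\big(\Gamma(I+H)\Phi(x)\big)-\psi\big(\Gamma(I-H)\Phi(x)\big)\Big].$$
The function $h(r)=\mathbb E\psi(rZ)$ has derivative $(1-e^{-2/r^2})/\sqrt{2\pi}$, which lies in $[1/7,2/5]$ on $(0,2]$. The norms $r_\pm=\|(I\pm H)\Phi(x)\|\le2$ satisfy $r_+^2-r_-^2=4\Psi(x)$. Since $\Sigma(x)$ is within $\kappa/100$ of $h(r_+)-h(r_-)$, the stated bounds follow.

The odd piecewise linear function $\phi$ can be written as $\sum_ja_j\,\mathrm{soft}(\cdot,\tau_j)$, with $O(s)$ terms and $|a_j|\le2$. The first layer computes
$$x^j=\mathrm{soft}\big(x,\theta_d\tau_j/(s\sqrt n)\big),\qquad o=\mathrm{soft}(3,\theta_d)=3-\theta_d.$$
Thus $s\sum_ja_jx^j=\theta_d\Phi(x/\theta_d)$. The second layer computes
$$w^\pm=\mathrm{soft}\Big(\frac{(3-o)\mathbf 1+\Gamma(I\pm H)\,s\sum_ja_jx^j}{\sqrt{m'}},\ \frac{\theta_d}{\sqrt{m'}}\Big).$$
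The third has threshold zero and computes $\mathbf 1^T(w^+-w^-)/\sqrt{m'}$. ∎

### 3.4 Query Complexity of Tuning

Put $A=(LR^2+GR)/\epsilon$ and $\Lambda=\ln(8+A)$.

**Theorem 2.** *There are absolute constants $c_0,c>0$ with the following property. Let $d\in\{1,2\}$ and*
$$\epsilon\Lambda^c\le Y^2\le\min\{LR^2,GR\}. \tag{9}$$
*On admissible instances of dimension polynomial in $A$, every randomized algorithm for the entry test with margin $c_0$ obeys the bounds below. So does every algorithm for tuning with one unit-norm validation input and tolerance $c_0R^2$.*

*(a) It needs at least $\Lambda^{-c}(Y^2/\epsilon)^{d/2}\sqrt{LR^2/\epsilon}$ products with $X$ or $X^T$, even if $\Omega$ is given explicitly. For $d=1$ this holds with $\Omega=0$. For $d=2$ it holds for group lasso penalties, and also for fusion penalties.*

*(b) For general linear penalties, it needs at least $\Lambda^{-c}(Y^2/\epsilon)^{d/2}\,GR/\epsilon$ products with $C$ or $C^T$, even if $X$ is given explicitly.*

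*Proof.* Let $n$ be the least power of two above $(4A^2)^7$, so that $s=\Theta(\sqrt\Lambda)$. We choose $M$ and $T$ at the end, with $K=(M-1)^d\le A$ and $T\le A$.

**Step 1: the objective.** There are six blocks of variables, each feeding the next. Let $E_0=\sum_{l\le d}\mathcal S_{\theta_l}(u^l,v^l)$, and let $E_1$ have inputs $\iota(v^l)$. For $k=(i_1,\dots,i_d)$, put $\gamma_k=t_{i_d}/(1-t_{i_d}/4)\le4$. Define
$$\Delta(x,z)=T(I-\rho S)x-\frac T\nu\sum_k\gamma_kz_kb_k=T(I-\rho S)\Big(x-\sum_k\gamma_kz_k\xi_k\Big).$$

For (a), let $E_2=\frac12\|\Delta\|^2$. For (b), let $E_2=\theta_1\|B\Delta\|_1$, where $B=2\Gamma/m'$ comes from (7) with $\psi=|\cdot|$ and $\delta_0=1/4$. This matrix satisfies $\|Bw\|_1\ge\|w\|$ and $\sqrt{m'}\|B\|\le6$.

The singular values of $T(I-\rho S)$ lie in $[1,2T]$. In both cases, therefore, $\min_xE_2=0$, and a point $x$ of gap at most $\delta\le1$ is within $\sqrt{2\delta}$ of $\sum_k\gamma_kz_k\xi_k$.

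Feed $x$ to the layers $E_3,E_4,E_5$, and call the final scalar the *flag*. Set
$$F_\theta=\sum_{j=0}^5\eta^jE_j+\mathcal E,\qquad\eta=s^{-c_2},\qquad\epsilon_0=\eta^6,$$
where $c_2$ is a large constant. The term $\mathcal E$ will absorb rounding in Step 3. It is $\theta_d$ times a weighted $\ell_1$ norm of all the variables, with weights in $[0,A^{-c_3}]$, for a constant $c_3$ chosen after $c_2$.

**Step 2: its approximate solutions.** Consider any $\epsilon_0$-solution of $F_\theta$. We claim that each block has gap at most $\delta=\eta s^{O(1)}\le1$ in its own objective $E_j$, given the preceding block. The exponent in $s^{O(1)}$ does not depend on $c_2$.

First observe that if blocks $0,\dots,j$ have gaps at most 1, then the input to block $j+1$ has norm at most $s^{O(1)}$, and $\min E_{j+1}\le s^{O(1)}$. This follows from Propositions 4–6 and Step 1, using the trial point zero for the layers.

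Suppose now that the claim holds before block $j$. Replace blocks $j,\dots,5$ successively by exact minimizers of their own objectives. By the observation, each later objective then has value at most $s^{O(1)}$. The new blocks have $\ell_1$ norm polynomial in $A$, so they contribute at most $\epsilon_0$ to $\mathcal E$ when $c_3$ is large. All terms are nonnegative, so comparison with the original point gives
$$\eta^j\,\mathrm{gap}_j\le2\epsilon_0+\eta^{j+1}s^{O(1)}.$$
This proves the claim by induction.

It follows that $x$ is within $O(\sqrt\delta)$ of a vector of norm $O(1)$ in $\mathrm{span}(\xi_1,\dots,\xi_K)$. If $\theta=(t_{i_1},\dots,t_{i_d})$ corresponds to the index $k$, then $x$ is within $O(\delta^{1/4})$ of $\theta_d\xi_k$. In all cases, the flag is within $s^{O(1)}\sqrt\delta$ of $\theta_d\Sigma(x/\theta_d)$.

Choose $c_2$ so that these errors together change the flag by at most $\kappa/100$. For large $n$, (8) gives the following for every $\epsilon_0$-solution.

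- For every $U$ and $\theta$, the flag has absolute value at most 3.
- In the Yes case of Theorem 1, it is at least $\kappa/10$ at the corresponding $\theta$.
- In the No case, its absolute value is at most $\kappa/20$ at every $\theta$.

**Step 3: conversion to the form (1).** Give each scalar variable $w_i$ a scale $r_i\le R/6$. Use a small constant times $R/\sqrt M$ in block 0, use $R/s^{O(1)}$ in blocks 1–4, and use $R/6$ for the flag. By Step 2, the constants can be chosen so that $\sum_ir_i^2w_i^2\le R^2$ at every $\epsilon_0$-solution.

We assign to $\Omega$ the term $E_2$ in case (b), and the penalty of $\mathcal S_{\theta_1}$ when $d=2$. The remaining penalties in $\sum_j\eta^jE_j$ have the form $\theta_d\sum_i\omega_i|w_i|$. Put $\lambda_0=A^{-c_3}/R$, and represent $w_i$ by
$$n_i=\max\{1,\lceil\omega_i/(\lambda_0r_i)\rceil\}^2$$
coordinates of $\beta$, with $w_i$ equal to their sum divided by $r_i\sqrt{n_i}$.

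For given $w_i$, the $\ell_1$ norm of these coordinates is least when they are equal. Their Euclidean norm is then $r_i|w_i|$, and they contribute $\lambda_0r_i\sqrt{n_i}|w_i|$ to $\lambda_0\|\beta\|_1$. The weight $\lambda_0r_i\sqrt{n_i}$ exceeds $\omega_i$ by an amount in $[0,A^{-c_3}]$. These excesses define $\mathcal E$.

When $d=2$, each variable of $\mathcal S_{\theta_1}$ has $n_i=1$, so its penalty is a group lasso penalty with $2M$ singleton groups. To obtain a fusion penalty instead, represent each such variable as $(\beta_j-\beta_{j'})/(\sqrt2r_i)$ and join $j,j'$ by an edge. The same statements then hold with $\beta_j=-\beta_{j'}$.

Finally, multiply the objective by $\epsilon/\epsilon_0$. The result has the form (1). It has a minimizer of norm at most $R$ for every $\theta$, and each of its $\epsilon$-solutions maps to an $\epsilon_0$-solution of $F_\theta$. The flag is represented by one coordinate, which we call $\beta_1$. With $c_0=\kappa/120$, the two cases of Theorem 1 become the two cases of the entry test.

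**Step 4: the norm bounds.** The quadratic part of $\mathcal S_t$ has a design of norm $O(\sqrt M)$ and a response of norm $O(M)$. Its $2M$ penalty weights are $O(M)$. Also $\|\pi_l\|\le\sqrt M$, and the linear map $\Delta$ has norm $O(T)$. After scaling, we obtain
$$\|y\|\le\Lambda^{O(1)}\sqrt\epsilon\,M,\qquad\|X\|\le\Lambda^{O(1)}\sqrt\epsilon\,\frac{M+T}R,\qquad\sqrt{2D}\|C\|\le\Lambda^{O(1)}\epsilon\,\frac{M^2+T}R.$$
The term $T$ is absent from the third bound in case (a), and from the second in case (b).

If $C$ has two blocks of rows, we first give them equally many rows. This is possible because replacing each row of a block by $l$ copies divided by $l$ preserves both its penalty and $\sqrt{\text{rows}}$ times its norm. Stacking the blocks then loses only a constant factor in the third bound.

For a large constant $c_4$, take
$$M=\Big\lfloor\frac{Y}{\sqrt\epsilon\,\Lambda^{c_4}}\Big\rfloor,\qquad T=\Big\lfloor\frac{\sqrt{LR^2/\epsilon}}{\Lambda^{c_4}}\Big\rfloor\ \text{ in (a)},\qquad T=\Big\lfloor\frac{GR}{\epsilon\Lambda^{c_4}}\Big\rfloor\ \text{ in (b)}.$$
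By (9), with $c$ large, the instance is admissible for every $U$, with $M\ge2$, $T\ge T_0$ and $n$ as large as required. Its dimensions are polynomial in $A$.

Only $\Delta$ depends on $U$. It appears only in $X$ in case (a), and only in $C$ in case (b). Each product with that matrix or its transpose can be simulated from the $b_k$ and one query. Theorem 1 now gives the lower bound $c_1(M-1)^dT$. ∎

### 3.5 Summary and Discussions

The nonlinear test is what separates tuning from solving many linear systems. For a known vector $w$, all $K$ numbers $\langle w,\xi_k\rangle$ follow from one transposed solve. For a known matrix $B$, random projections give all the norms $\|B\xi_k\|$ to constant relative accuracy from $O(\log K)$ such solves. A validation error applied directly to the $\xi_k$ would thus be cheap to estimate. Soft-thresholding lets the regression problem evaluate $\Psi$, for which Proposition 3 rules out any such shortcut.

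Several ingredients come from earlier work.

- The Hadamard correlation in $\Psi$ and the Gaussian vector $\zeta$ come from Aaronson's forrelation problem [1]. Bounding its effect through low-order moments follows Raz and Tal [19].
- The erasure of periodic structure by noise is the lattice smoothing phenomenon of Micciancio and Regev [13]. Estimates like (4) appear in [3].
- Revealing a random rotation gradually is standard in matrix–vector lower bounds [5, 6].
- Geometrically decreasing weights were used by Xie and Seung [22] to make an energy minimizer imitate a feed-forward network.

**Remark 1.** The hard instances have repeated columns, so the theorem does not exclude savings under restricted eigenvalue conditions. Part (b) uses a general matrix $C$, and we do not claim it for group or incidence matrices.

## 4 Related Complexity Results

For one fit, lower bounds for deterministic matrix–vector algorithms go back to Nemirovsky [15]. Ouyang and Xu [18] treat bilinear saddle-point problems, and Xin and Deng [23] treat structured Hölder-smooth problems. For one linear system, Dereziński, Epperly and Meyer [6] and Shamir [20] prove tight bounds against randomized algorithms. These results concern a single problem instance, with no parameter to select.

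For regularization paths, Mairal and Yu [12] show that the exact lasso path can have exponentially many pieces, while $O(\epsilon^{-1/2})$ points approximate it. Giesen et al. [9] give upper and lower bounds of order $\epsilon^{-1/2}$ on the number of solutions needed in a general setting. Ndiaye et al. [14] extend the analysis to other losses and give validation guarantees. These bounds count solutions, and leave open how much computation the solutions can share. Under higher-order smoothness, Liu and Grigas [11] do improve on grid search. Sharma [21] studies the complexity of lasso validation tuning for explicitly given rational data, using exponentially long paths.

We know of no earlier lower bound for tuning in the matrix–vector model that exceeds the cost of one fit. Theorem 2 exceeds it by the grid size, up to polylogarithmic factors.

## 5 Grid Extension of Smoothing Proximal Gradient

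We now give the matching upper bound. With two parameters, the optimal value can have kinks as a function of $\theta$. We handle them by placing the grid as in Dudley's approximation of convex bodies [7]. Each run combines smoothing [17], FISTA [2] and Nesterov's step for minimax problems [16].

**Theorem 3.** *Let $d\in\{1,2\}$ and $\epsilon\le Y^2\le\min\{LR^2,GR\}$. On admissible instances, tuning with tolerance zero can be solved deterministically with*
$$O\Big((Y^2/\epsilon)^{d/2}\big(\sqrt{LR^2/\epsilon}+GR/\epsilon\big)\Big)$$
*products, using independent runs started at zero. The second summand can be dropped if $\Omega$ is given explicitly, and the first if $X$ is.*

*Proof.* Write $f_\theta=g+\langle\theta,P\rangle$, where $P$ has $d$ nonnegative components, and let $v(\theta)=\min f_\theta$. Take a uniform grid in $[1/2,2]^d$ with spacing at most $\sqrt\epsilon/Y$. For each grid point $\tau$, define
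$$h_\tau(\beta)=\max_{\theta\in[1,2]^d}\Big[f_\theta(\beta)-\tfrac{Y^2}2\|\theta-\tau\|^2\Big],\qquad h_\tau^*=\max_{\theta\in[1,2]^d}\Big[v(\theta)-\tfrac{Y^2}2\|\theta-\tau\|^2\Big].$$
The minimax theorem on the ball of radius $R$ gives a point $\beta^\circ$ in that ball with $h_\tau(\beta^\circ)=h^*_\tau$.

*One run.* Replace $\Omega$ by $\Omega_\mu(\beta)=\max_{\alpha\in\mathcal Q}(\alpha^TC\beta-\frac\mu2\|\alpha\|^2)$, with $\mu=\epsilon/(8D)$. This changes $h_\tau$ to a function $\tilde h$ with $\tilde h\le h_\tau\le\tilde h+\epsilon/4$. The gradient of $\Omega_\mu$ is $\|C\|^2/\mu$-Lipschitz [17].

Linearizing $g$ and $\Omega_\mu$ at $w$ inside the maximum costs four products. It gives a convex model $\ell(\cdot;w)$ with
$$\ell(\beta;w)\le\tilde h(\beta)\le\ell(\beta;w)+\tfrac{L'}2\|\beta-w\|^2,\qquad L'=L+8G^2/\epsilon.$$
Let $a_0=1$, and define $a_t>0$ by $(1-a_t)/a_t^2=1/a_{t-1}^2$, so that $a_t\le2/(t+2)$. Starting from $\beta^0=z^0=0$, iterate
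$$w^t=(1-a_t)\beta^t+a_tz^t,\qquad\beta^{t+1}=\arg\min_\beta\Big[\ell(\beta;w^t)+\tfrac{L'}2\|\beta-w^t\|^2\Big],\qquad z^{t+1}=\beta^t+\frac{\beta^{t+1}-\beta^t}{a_t}.$$
Put $\delta_t=\tilde h(\beta^t)-\tilde h(\beta^\circ)$. Comparing the strongly convex subproblem at $\beta^{t+1}$ and at $(1-a_t)\beta^t+a_t\beta^\circ$ gives
$$\delta_{t+1}\le(1-a_t)\delta_t+\tfrac{L'a_t^2}2\big(\|\beta^\circ-z^t\|^2-\|\beta^\circ-z^{t+1}\|^2\big).$$
Dividing by $a_t^2$ and summing yields $\delta_t\le2L'R^2/(t+1)^2$ for $t\ge1$. Hence $O(\sqrt{L'R^2/\epsilon})$ steps produce $\beta_\tau$ with $h_\tau(\beta_\tau)\le h^*_\tau+\epsilon/2$. A term that is given explicitly need not be linearized, and then drops out of $L'$.

*Covering.* Each $\beta_\tau$ is an $\epsilon/2$-solution at the parameter attaining $h^*_\tau$. Conversely, fix $\theta$, and let $\bar P$ be the value of $P$ at a minimizer of $f_\theta$. Comparison with $\beta=0$ gives $\bar P\in[0,Y^2/2]^d$. Also $v(\theta')\le v(\theta)+\langle\bar P,\theta'-\theta\rangle$ for all $\theta'$. Substituting this in $h_\tau^*$ and completing the square gives
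$$f_\theta(\beta_\tau)\le h_\tau^*+\tfrac\epsilon2+\tfrac{Y^2}2\|\theta-\tau\|^2\le v(\theta)+\tfrac\epsilon2+\tfrac{Y^2}2\big\|\theta-\bar P/Y^2-\tau\big\|^2.$$
The grid point nearest to $\theta-\bar P/Y^2$ therefore supplies an $\epsilon$-solution for $\theta$. Returning the $\beta_\tau$ with the least validation error solves the tuning problem. ∎

## 6 Conclusions

Under condition (9) and in sufficiently high dimension, the worst-case number of products needed to tune one or two regularization parameters is the grid size times the cost of one fit, up to polylogarithmic factors. Warm restarts, adaptive search and randomization cannot improve these exponents, even when the output is one bit. It remains open whether the logarithmic gap can be closed, and what the optimal tuning cost is for designs with bounded condition number.

## References

[1] S. Aaronson. BQP and the polynomial hierarchy. In *STOC*, 2010.

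[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[3] S. Bobkov, G. Chistyakov, and F. Götze. Berry–Esseen bounds for typical weighted sums. *Electronic Journal of Probability*, 23, 2018.

[4] X. Chen, Q. Lin, S. Kim, J. G. Carbonell, and E. P. Xing. Smoothing proximal gradient method for general structured sparse learning. arXiv:1202.3708, 2012.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71, 2024.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[8] A. Frommer and P. Maass. Fast CG-based methods for Tikhonov–Phillips regularization. *SIAM Journal on Scientific Computing*, 20:1831–1850, 1999.

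[9] J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] H. Liu and P. Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.

[12] J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. In *ICML*, 2012.

[13] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37:267–302, 2007.

[14] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

[15] A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175, 1992.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

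[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

[18] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[19] R. Raz and A. Tal. Oracle separation of BQP and PH. In *STOC*, 2019.

[20] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[21] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[22] X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15:441–454, 2003.

[23] B. Xin and Q. Deng. Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595, 2026.
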